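# Short Proofs for Inequivalence of Labelled Markov Decision Processes under Memoryless Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiefer and Tang showed that one can decide in polynomial time whether memoryless strategies can make two finite labelled Markov decision processes inequivalent, and that such strategies can be computed. Their result covers trace equivalence and probabilistic bisimilarity. We give short proofs of both parts. For traces, we compute a shortest distinguishing experiment in which the strategy may change at every step. A telescoping sum turns it into a single memoryless deterministic strategy. For bisimilarity, we improve a strategy one state at a time, using the pigeonhole principle in place of number theory. In an MDP with $n$ states, the resulting strategy uses at most two actions per state, with probabilities that are multiples of $1/n$.

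## 1 Introduction

Can a controller make two probabilistic systems behave differently? The question arises in the verification of anonymity, where an observable difference may reveal a secret. A standard model for such systems is the *labelled Markov decision process (MDP)*. Resolving its choices by a memoryless strategy yields a finite *labelled Markov chain (LMC)*.

For LMCs, comparison is well understood. *Trace equivalence* can be checked in polynomial time by linear algebra, following Schützenberger [8] and Tzeng [9]. *Probabilistic bisimilarity*, due to Larsen and Skou [7], can be computed in polynomial time by partition refinement [1, 2].

An MDP, however, may have uncountably many memoryless strategies. Two MDPs can be merged by a disjoint union, so the inequivalence questions take the following form:

- $\mathrm{TV}>0$: given an MDP and two initial distributions, does some memoryless strategy make the distributions trace inequivalent?
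- $\mathrm{PB}>0$: given an MDP and two states, does some memoryless strategy make the states non-bisimilar?

The names refer to the total variation and probabilistic bisimilarity distances. The main result of Kiefer and Tang [5, Theorems 6 and 12, Corollary 13] is that both problems are in $\mathsf P$ and that witnesses can be computed in polynomial time. For traces, the witness strategy is deterministic. For bisimilarity, one strategy separates all pairs of states that any memoryless strategy separates. We reprove these statements in full. The six other problems classified in [5] are not considered here.

In both problems, the obstacle is that different steps of an argument may call for different actions in the same state. For traces, [5] overcomes it by proving that three families of vector spaces coincide, merging strategies at every step of a basis computation. We run the textbook basis computation and merge once, at the end. The point is that a *shortest* witness has no conflicts: if the choice at a state mattered at two times, the part in between could be cut out.

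For bisimilarity, [5] builds partial strategies alongside a special partition refinement. It gives each state its own prime number, bounds the size of these primes, and excludes unwanted bisimulations by a case analysis of denominators. We modify an ordinary strategy so that one more state forms a bisimilarity class by itself. Such a step cannot undo earlier progress, and one of $n$ fixed mixing weights always works.

| Problem | Proof in [5] | Proof here |
|---|---|---|
| $\mathrm{TV}>0$ | three families of vector spaces; an inductive action-switching lemma; a composition lemma; a modified basis algorithm | the usual basis algorithm; one telescoping sum |
| $\mathrm{PB}>0$ | two sequences of equivalences; partial strategies; prime counting; divisibility analysis | bisimilarity of LMCs as a subroutine; one pigeonhole argument |

**Table 1.** Ingredients of the proofs.

Several ingredients are inherited. Products of matrices from different strategies, and their reduction to polynomially many generators, are used in [5], which builds on Fijalkow, Kiefer and Shirmohammadi [4]. Accordingly, Lemma 1 is not new. The stopping condition of our bisimilarity algorithm is essentially that of [5, Lemma 8], and the idea of mixing two actions to destroy accidental bisimulations also comes from [5]. Our contribution lies in Lemmas 2 and 5 and in the way they are used.

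In later work, Kiefer and Tang [6] studied bisimilarity under general strategies. Fatmi, Kiefer, Main and Parker [3] obtained sharper complexity bounds for LMCs with unknown probabilities, which correspond to MDPs in which every action has a single successor. For that special case they also build witnesses by local perturbations.

Section 2 fixes notation. Sections 3 and 4 are independent and treat traces and bisimilarity, respectively. Section 5 concludes. Apart from elementary linear algebra, we rely only on the polynomial-time computability of bisimilarity in LMCs.

## 2 Preliminaries

An *MDP* $\mathcal D=\langle S,\mathcal A,L,\varphi,\ell\rangle$ has finite nonempty sets $S$, $\mathcal A$ and $L$ of states, actions and labels. Each state $u$ has a label $\ell(u)\in L$ and a nonempty set $\mathcal A(u)\subseteq\mathcal A$ of available actions. Each $\mathsf m\in\mathcal A(u)$ determines a distribution $\varphi(u,\mathsf m)$ on $S$. We fix $\mathcal D$ and put $n=|S|$. All probabilities in the input are rationals written in binary. Distributions are row vectors, $\delta_x$ is the Dirac distribution on $x$, and $\mathbf 1$ is the all-ones column vector.

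Throughout, *strategy* means memoryless strategy: a map $\alpha$ assigning to each state $u$ a distribution $\alpha(u)$ on $\mathcal A(u)$, with arbitrary real probabilities. It is *memoryless deterministic (MD)* if all these distributions are Dirac. The induced LMC $\mathcal D(\alpha)$ has the states and labels of $\mathcal D$ and the transition distributions
$$\tau_\alpha(u)=\sum_{\mathsf m\in\mathcal A(u)}\alpha(u)(\mathsf m)\,\varphi(u,\mathsf m).$$

For $a\in L$, let $M_\alpha(a)$ be the $S\times S$ matrix whose row $u$ is $\tau_\alpha(u)$ if $\ell(u)=a$, and zero otherwise. Note that row $u$ depends on $\alpha$ only through $\alpha(u)$. For a word $w=a_1\cdots a_k$, put $M_\alpha(w)=M_\alpha(a_1)\cdots M_\alpha(a_k)$, the empty product being the identity. From an initial distribution $\mu$, the trace of $\mathcal D(\alpha)$ begins with $w$ with probability $\mu M_\alpha(w)\mathbf 1$. Two distributions are *trace equivalent* in $\mathcal D(\alpha)$ if these probabilities agree for all $w\in L^*$.

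For an equivalence relation $R$ on $S$ and distributions $p,q$ on $S$, write $p=_Rq$ if $p(E)=q(E)$ for every class $E$ of $R$. The classes of a coarser equivalence relation $R'$ are unions of classes of $R$, so
$$p=_Rq\ \text{ and }\ R\subseteq R'\quad\Longrightarrow\quad p=_{R'}q. \tag{1}$$
We call $R$ a *bisimulation* of $\mathcal D(\alpha)$ if $\ell(u)=\ell(v)$ and $\tau_\alpha(u)=_R\tau_\alpha(v)$ for all $(u,v)\in R$. There is a largest bisimulation, called *bisimilarity* and written $\sim_\alpha$. Given an LMC with rational probabilities, its bisimilarity can be computed in polynomial time [1, 2].

## 3 Trace Inequivalence

This section treats $\mathrm{TV}>0$. Fix initial distributions $\mu,\nu$ and put $\eta=\mu-\nu$. We first relax the problem by letting the strategy change at each step. A *test* of length $k$ is a sequence $(\alpha_1,a_1)\cdots(\alpha_k,a_k)$ of strategy–label pairs. Its *value* is
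$$\eta\,M_{\alpha_1}(a_1)\cdots M_{\alpha_k}(a_k)\,\mathbf 1,$$
and it is *separating* if its value is nonzero. The empty test is not separating, as $\eta\mathbf 1=0$.

The classical method of [8, 9] solves the relaxed problem.

**Lemma 1.** *One can decide in polynomial time whether a separating test exists. If so, one can compute in polynomial time a shortest separating test that uses only MD strategies. Its length is less than $n$, and no separating test with arbitrary strategies is shorter.*

*Proof.* Fix an MD strategy $\sigma$. Let $\sigma^{u\to\mathsf m}$ choose $\mathsf m$ at $u$ and agree with $\sigma$ elsewhere. Put $\Sigma=\{\sigma^{u\to\mathsf m}:u\in S,\ \mathsf m\in\mathcal A(u)\}$, which contains $\sigma$. Comparing rows shows that, for every strategy $\alpha$,
$$M_\alpha(a)=M_\sigma(a)+\sum_{u\in S}\sum_{\mathsf m\in\mathcal A(u)}\alpha(u)(\mathsf m)\,\bigl(M_{\sigma^{u\to\mathsf m}}(a)-M_\sigma(a)\bigr).$$
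Hence the value of any test is a linear combination of values of tests of the same length over $\Sigma\times L$. It suffices to search among those.

Call $M_{\alpha_1}(a_1)\cdots M_{\alpha_k}(a_k)\mathbf 1$ the *vector* of a test. Let $B_0$ contain just the empty test. To extend $B_j$ to $B_{j+1}$, go through the tests $(\alpha,a)z$ with $(\alpha,a)\in\Sigma\times L$ and $z\in B_j$. Add a test whenever its vector lies outside the span of the vectors kept so far.

By induction, the tests in $B_j$ have length at most $j$, and their vectors span the vectors of all tests over $\Sigma\times L$ of length at most $j$. So a separating test of length at most $j$ exists if and only if $B_j$ contains one. Since $1\le|B_j|\le n$, and the sequence is constant once $B_{j+1}=B_j$, every $B_j$ is contained in $B_{n-1}$. We return a shortest separating test in $B_{n-1}$, if there is one. All vectors involved are products of fewer than $n$ matrices of input probabilities with $\mathbf 1$, so they have polynomial bit size. ∎

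The next lemma removes the dependence on time. Each state keeps the choice made at the first step at which it carries nonzero weight.

**Lemma 2.** *Let $(\alpha_1,a_1)\cdots(\alpha_k,a_k)$ be a shortest separating test, and put*
$$x_j=\eta\,M_{\alpha_1}(a_1)\cdots M_{\alpha_{j-1}}(a_{j-1})\qquad(1\le j\le k+1).$$
*For $u\in S$, let $i(u)$ be the least $j\le k$ with $x_j(u)\ne0$, or $k$ if there is none. Define a strategy $\alpha$ by $\alpha(u)=\alpha_{i(u)}(u)$. Then $\eta M_\alpha(a_1\cdots a_k)\mathbf 1$ equals the value of the test.*

*Proof.* We exchange the matrices one at a time, as in a standard hybrid argument. Define the column vectors
$$\mathbf y_j=M_\alpha(a_{j+1}\cdots a_k)\mathbf 1\quad(0\le j\le k),\qquad \mathbf d_j=\bigl(M_{\alpha_j}(a_j)-M_\alpha(a_j)\bigr)\mathbf y_j\quad(1\le j\le k).$$
We must show that $x_{k+1}\mathbf y_k=x_1\mathbf y_0$. Since $x_j\mathbf d_j=x_{j+1}\mathbf y_j-x_j\mathbf y_{j-1}$, we have
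$$x_{k+1}\mathbf y_k-x_1\mathbf y_0=\sum_{j=1}^k\sum_{u\in S}x_j(u)\,\mathbf d_j(u).$$
Every summand vanishes. Indeed, fix $j$ and $u$, and write $i=i(u)$.

- If $j<i$, then $x_j(u)=0$.
- If $j=i$, then $\alpha_j(u)=\alpha(u)$, so $\mathbf d_j(u)=0$.
- If $j>i$, then $i<k$, so $x_i(u)\neq0$. Let $\gamma$ agree with $\alpha$ at $u$ and with $\alpha_j$ elsewhere. The numbers
$$x_i\,M_{\alpha_j}(a_j)\,\mathbf y_j\qquad\text{and}\qquad x_i\,M_\gamma(a_j)\,\mathbf y_j$$
are values of tests of length $k-(j-i)<k$, so both are zero. The two matrices can differ only in row $u$, so the difference of these numbers is $x_i(u)\,\mathbf d_j(u)$. Hence $\mathbf d_j(u)=0$. ∎

Minimality is essential here. For example, let $s$ and $t$ have label $a$ and let $v$ have label $b$. Make $t$ and $v$ absorbing, and let $s$ choose between staying and moving to $v$. A test that first stays and then moves separates $\delta_s$ from $\delta_t$ on the word $aab$, and no MD strategy does so. Cutting out the first step gives the word $ab$, for which an MD strategy works.

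The two lemmas give the first main result.

**Theorem 3.** *The problem $\mathrm{TV}>0$ is in $\mathsf P$. On a positive instance, one can compute in polynomial time an MD strategy $\alpha$ and a word $w$ of length less than $n$ with $\mu M_\alpha(w)\mathbf 1\ne\nu M_\alpha(w)\mathbf 1$.*

*Proof.* A strategy and a word that witness inequivalence form a separating test, with the same strategy at every step. So if Lemma 1 finds no separating test, the instance is negative. Otherwise, apply Lemma 2 to the test found, and let $w=a_1\cdots a_k$. The vectors $x_j$, and hence $\alpha$, are computable in polynomial time. The strategy $\alpha$ is MD because every $\alpha_j$ is, and $\eta M_\alpha(w)\mathbf 1\neq0$. ∎

## 4 Probabilistic Bisimulation Inequivalence

This section treats $\mathrm{PB}>0$ by constructing a strategy whose bisimilarity is as fine as possible. Call a state $u$ *isolated* under a strategy $\beta$ if $\{u\}$ is a class of $\sim_\beta$. Isolating a state by changing its own choice cannot merge any classes.

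**Lemma 4.** *If the strategies $\beta$ and $\beta'$ agree outside a state $u$, and $u$ is isolated under $\beta'$, then ${\sim_{\beta'}}\subseteq{\sim_\beta}$.*

*Proof.* No pair of distinct states in $\sim_{\beta'}$ involves $u$. All other states have the same transitions in the two LMCs. Thus $\sim_{\beta'}$ is also a bisimulation of $\mathcal D(\beta)$. ∎

Next we show that a state can be isolated whenever one of its actions would change its distribution over the current classes.

**Lemma 5.** *Let $\beta$ be a strategy, and let $u\in S$ and $\mathsf m\in\mathcal A(u)$ satisfy $\varphi(u,\mathsf m)\ne_{\sim_\beta}\tau_\beta(u)$. For $\lambda\in[0,1]$, let $\beta_\lambda$ agree with $\beta$ outside $u$, and put*
$$\beta_\lambda(u)=(1-\lambda)\,\beta(u)+\lambda\,\delta_{\mathsf m}.$$
*Then $u$ is isolated under $\beta_\lambda$ for all but at most $n-1$ values of $\lambda$.*

*Proof.* Suppose not. By the pigeonhole principle, there are a state $v\ne u$ and weights $\kappa\ne\lambda$ with $u\sim_{\beta_\kappa}v$ and $u\sim_{\beta_\lambda}v$. Let $R$ be the transitive closure of ${\sim_{\beta_\kappa}}\cup{\sim_{\beta_\lambda}}$, which is an equivalence relation. The transitions of $v$ are unchanged, so (1) gives
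$$\tau_{\beta_\kappa}(u)=_R\tau_\beta(v)=_R\tau_{\beta_\lambda}(u).$$
The outer two distributions differ by $(\kappa-\lambda)\bigl(\varphi(u,\mathsf m)-\tau_\beta(u)\bigr)$. Therefore
$$\varphi(u,\mathsf m)=_R\tau_\beta(u). \tag{2}$$
It follows that $\tau_{\beta_\theta}(r)=_R\tau_\beta(r)$ for all $\theta\in[0,1]$ and all states $r$, including $r=u$.

Now let $r\sim_{\beta_\theta}r'$ with $\theta\in\{\kappa,\lambda\}$. Then $\ell(r)=\ell(r')$ and, using (1) in the middle,
$$\tau_\beta(r)=_R\tau_{\beta_\theta}(r)=_R\tau_{\beta_\theta}(r')=_R\tau_\beta(r').$$
By transitivity, $\ell(r)=\ell(r')$ and $\tau_\beta(r)=_R\tau_\beta(r')$ hold for all $(r,r')\in R$. So $R$ is a bisimulation of $\mathcal D(\beta)$, and $R\subseteq{\sim_\beta}$. Now (1) and (2) give $\varphi(u,\mathsf m)=_{\sim_\beta}\tau_\beta(u)$, contrary to the hypothesis. ∎

Algorithm 1 applies Lemma 5 for as long as it can isolate a new state.

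> **Algorithm 1.** Isolating states.
>
> 1. Let $\beta$ be any MD strategy.
> 2. While some state $u$ is not isolated under $\beta$ and has an action $\mathsf m$ with $\varphi(u,\mathsf m)\ne_{\sim_\beta}\tau_\beta(u)$:
>    - find $\lambda\in\{\frac1n,\frac2n,\dots,\frac nn\}$ such that $u$ is isolated under $\beta_\lambda$;
>    - replace $\beta$ by $\beta_\lambda$.
> 3. Return $\beta$.

**Theorem 6.** *Algorithm 1 computes in polynomial time a memoryless strategy $\beta$ such that ${\sim_\beta}\subseteq{\sim_\alpha}$ for every memoryless strategy $\alpha$. In each state, $\beta$ uses at most two actions, with probabilities that are multiples of $1/n$.*

*Proof.* A suitable $\lambda$ always exists by Lemma 5. By Lemma 4, isolated states stay isolated. Hence each state is modified at most once, starting from a Dirac distribution, and every strategy considered has the stated form. There are at most $n$ iterations. Each computes bisimilarity in $O(n)$ LMCs of polynomial size, so the running time is polynomial.

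Let $\beta$ be the output and let $\alpha$ be any strategy. If $u$ is not isolated under $\beta$, then $\varphi(u,\mathsf m)=_{\sim_\beta}\tau_\beta(u)$ for all $\mathsf m\in\mathcal A(u)$, because the loop has stopped. Averaging with the weights $\alpha(u)$ gives $\tau_\alpha(u)=_{\sim_\beta}\tau_\beta(u)$. If $u\sim_\beta v$ and $u\ne v$, then neither state is isolated, so
$$\tau_\alpha(u)=_{\sim_\beta}\tau_\beta(u)=_{\sim_\beta}\tau_\beta(v)=_{\sim_\beta}\tau_\alpha(v).$$
Also $\ell(u)=\ell(v)$. Thus $\sim_\beta$ is a bisimulation of $\mathcal D(\alpha)$, and ${\sim_\beta}\subseteq{\sim_\alpha}$. ∎

**Corollary 7.** *The problem $\mathrm{PB}>0$ is in $\mathsf P$. On a positive instance with states $s,t$, one can compute in polynomial time a memoryless strategy under which $s$ and $t$ are not bisimilar.*

*Proof.* Compute $\beta$ as in Theorem 6. The instance is positive if and only if $s\not\sim_\beta t$. ∎

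## 5 Conclusions

Both polynomial-time results of [5] follow from the classical algorithms for weighted automata and LMCs, together with one short argument each. For traces, minimality makes the choices in a time-dependent witness compatible. For bisimilarity, a state that has been isolated never needs to be modified again.

The proofs also yield small witnesses. The word in Theorem 3 is a shortest distinguishing word over all memoryless strategies. The probabilities in Theorem 6 come from a set that depends only on the number of states. The bound of two actions per state cannot be lowered, since MD strategies do not always suffice to witness non-bisimilarity [5, Figure 1].
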